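# A sharp evaluation budget for a viscosity iterative method with stored values

Claude

*Autonomous unpublished manuscript*

**Abstract.** The viscosity method of Zhang and Wang for a sequence of quasi-nonexpansive mappings gives the $i$-th mapping the weight $\alpha_{i-1}-\alpha_i$ and evaluates $n$ mappings at step $n$. We ask how many of these evaluations can be replaced by stored values. We keep their hypotheses on the mappings and allow $b_n$ evaluations at step $n$, where $\{b_n\}$ is nondecreasing and $b_{2n}=O(b_n)$. We prove that the evaluations can be scheduled so that the method converges strongly on every problem if and only if

$$\sum_{n=1}^\infty\alpha_n\min\Big\{1,\frac{b_n}{W_n^2}\Big\}=\infty,\qquad W_n=\sum_{i=1}^n\sqrt{\alpha_{i-1}-\alpha_i}.$$

If the series diverges, an explicit schedule works. If it converges, every schedule fails to converge in norm on some system of linear inequalities. For $\alpha_n=1/(\sqrt n+1)$ one evaluation per step is enough. For $\alpha_n=1/(n+1)$ about $\log n$ evaluations are enough, and no smaller power of $\log n$ is.

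*Keywords:* Quasi-nonexpansive mapping, viscosity iterative method, block update, scheduling, variational inequality.

*MSC:* 47H10, 47J25, 47J20.

## 1. Introduction

In what follows, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $Fix(S)$ is the set of fixed points of a mapping $S:C\to C$. We call $S$ quasi-nonexpansive if $Fix(S)\ne\emptyset$ and $\|Sx-p\|\le\|x-p\|$ whenever $x\in C$ and $p\in Fix(S)$. In that case $Fix(S)$ is closed and convex. We say that $I-S$ is demiclosed at $0$ if the weak limit of any weakly convergent sequence with $x_n-Sx_n\to0$ lies in $Fix(S)$. We write $S^\lambda=(1-\lambda)I+\lambda S$.

Moudafi's viscosity method [12] mixes a contraction $f$ into a fixed point iteration in order to obtain norm convergence to a prescribed fixed point. Maingé [10] adapted it to a quasi-nonexpansive mapping in the form

$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)S^\lambda x_n.$$

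Aoyama and Kohsaka [2] let both mappings vary with $n$. Zhang and Wang [14] then treated a sequence $\{S_i\}$ of quasi-nonexpansive mappings by the iteration

$$x_{n+1}=\alpha_nf_n(x_n)+\sum_{i=1}^n(\alpha_{i-1}-\alpha_i)S_i^{\lambda_n}x_n, \tag{1.1}$$

whose telescoping weights had been used for nonexpansive mappings by Gu, Wang and Cho [6]. Under the hypotheses recalled in Section 2 and the condition $\sum\alpha_n=\infty$, they proved strong convergence to a common fixed point.

Step $n$ of (1.1) requires $n$ evaluations. Since the weight of $S_i$ never changes, it is natural to store the terms of the sum and recompute only those in a block $B_n\subset\{1,\dots,n\}$. This gives

$$x_{n+1}=\alpha_nf_n(x_n)+\sum_{i=1}^n(\alpha_{i-1}-\alpha_i)y_{i,n},\qquad
y_{i,n}=\begin{cases}S_i^{\lambda_n}x_n,& i\in B_n,\\ y_{i,n-1},& i\notin B_n,\ i<n,\\ x_n,& i\notin B_n,\ i=n.\end{cases} \tag{1.2}$$

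At most $|B_n|+1$ terms change at step $n$, and full blocks give back (1.1). Our question is: *how small can the blocks be?*

Stored values are well studied for finite families. The closest work is that of Combettes and Glaudin [4], who recycle old evaluations in a weighted average of finitely many averaged operators. They need no common fixed point, but each operator must be evaluated at bounded intervals. Mishchenko, Iutzeler and Malick [11] use such an average, with unbounded delays, for finite sums of convex functions in Euclidean space. Heaton and Censor [9] prove weak convergence to a common fixed point of finitely many nonexpansive mappings under bounded delays. Nguyen-Trung and Tran-Dinh [13] treat accelerated methods with stored values, again with bounded delays. Hannah and Yin [7] allow unbounded delays in coordinate updates of a single operator by adjusting the step size.

These results do not answer our question. In (1.2) the family grows, so small blocks force unbounded delays. Moreover, the sequence $\{\alpha_n\}$ sets both the strength of the viscosity term and the weights of the old values that hold the iteration back.

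For nondecreasing budgets $|B_n|\le b_n$ with $b_{2n}=O(b_n)$, we answer the question by a necessary and sufficient condition (Theorem 3.1). We also estimate how fast the iteration can forget its initial point, with bounds that match up to constants in the exponent when $n\alpha_n=O(W_n^2)$ (Theorem 3.2). The main step is a lower bound that holds for every schedule, however irregular.

The schedule that attains the threshold is based on the square-root rule of broadcast scheduling, due to Ammar and Wong [1]. Our divergent example uses a slow drift along a weakly null curve, an idea that goes back to Genel and Lindenstrauss [5]. Its points are modelled on the harmonic-mesh examples of Bauschke and Tung [3].

## 2. Preliminaries

The symbols $\to$ and $\rightharpoonup$ stand for norm and weak convergence, and $P_Q$ is the metric projection onto a closed convex set $Q$. The following assumptions are in force throughout.

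**(A1)** $1=\alpha_0>\alpha_1>\alpha_2>\cdots$ and $\alpha_n\to0$.

**(A2)** $\lambda_n\in(0,1]$ and $0<\liminf\lambda_n\le\limsup\lambda_n<1$.

**(A3)** $\{b_n\}$ is a nondecreasing sequence of positive integers, and $b_{2n}\le Kb_n$ for all $n$ and some constant $K\ge1$.

An *admissible problem* consists of $H$, $C$, a point $x_1\in C$ and mappings $S_i,f_n:C\to C$ that satisfy the hypotheses of [14]:

- each $S_i$ is quasi-nonexpansive, each $I-S_i$ is demiclosed at $0$, and $\Omega=\bigcap_iFix(S_i)\ne\emptyset$;
- for some $\theta\in[0,1)$ and all $n$, $x\in C$, $z\in\Omega$, we have $\|f_n(x)-f_n(z)\|\le\theta\|x-z\|$ and $f_n(z)=f_1(z)$.

The mapping $P_\Omega\circ f_1$ is then a contraction of $\Omega$. We denote its fixed point by $\omega$.

A *schedule* is a sequence of sets $B_n\subset\{1,\dots,n\}$ such that each $i$ belongs to infinitely many $B_n$. It is *within budget* if $|B_n|\le b_n$ for all $n$. For $i\le n$ put

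$$\tau_i(n)=\max\big(\{i\}\cup\{m\le n:i\in B_m\}\big).$$

With $m=\tau_i(n)$, we have $y_{i,n}=S_i^{\lambda_m}x_m$ if $S_i$ has been evaluated by step $n$, and $y_{i,n}=x_m$ otherwise. Since $\tau_i(n)\ge i$, and $\tau_i(n)\to\infty$ for each $i$,

$$\min_{i\le n}\tau_i(n)\to\infty. \tag{2.1}$$

We use the notation

$$\beta_i=\alpha_{i-1}-\alpha_i,\qquad W_n=\sum_{i=1}^n\sqrt{\beta_i},\qquad c_n=\alpha_n\min\Big\{1,\frac{b_n}{W_n^2}\Big\},\qquad \tilde c_n=\min\Big\{c_n,\frac{b_n}n\Big\}.$$

Note that $\sum_{i\le n}\beta_i=1-\alpha_n$. To a schedule we attach the numbers $h_n\in(0,1]$ given by

$$h_1=1,\qquad h_{n+1}=\sum_{i=1}^n\beta_ih_{\tau_i(n)}. \tag{2.2}$$

They measure how much of the initial point survives. Indeed, suppose that $x_1\in\Omega$ and $f_n\equiv u\in\Omega$. Then $\omega=u$, all iterates lie in $\Omega$, and

$$x_n-\omega=h_n(x_1-\omega). \tag{2.3}$$

**Lemma 2.1** ([10]). *If $S:C\to C$ is quasi-nonexpansive, $p\in Fix(S)$, $x\in C$ and $\lambda\in(0,1]$, then*

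$$\|S^\lambda x-p\|^2\le\|x-p\|^2-\lambda(1-\lambda)\|Sx-x\|^2.$$

**Lemma 2.2.** *If $n\le m\le2n$, then $c_m\le Kc_n$ and $\tilde c_m\le K\tilde c_n$. If $\sum c_n=\infty$, then $\sum\tilde c_n=\infty$.*

*Proof.* The inequalities follow from $\alpha_m\le\alpha_n$, $W_m\ge W_n$ and $b_m\le Kb_n$. The last assertion is clear if $\tilde c_n=c_n$ eventually. Otherwise $\tilde c_n\ge1/n$ for infinitely many $n$. For each such $n$ we have $\sum_{n/2\le m\le n}\tilde c_m\ge1/(2K)$, so the series diverges. □

For an integer $m=\sum_{j\ge0}e_j2^j\ge0$ with $e_j\in\{0,1\}$, let $\varphi(m)=\sum_{j\ge0}e_j2^{-j-1}$. This is the van der Corput sequence.

**Lemma 2.3.** *Let $s\ge0$ and $0\le a<2^s$ be integers. Among any $2^s$ consecutive values of $m$, one satisfies $\varphi(m)\in[a2^{-s},(a+1)2^{-s})$.*

*Proof.* The condition prescribes $e_0,\dots,e_{s-1}$, that is, the residue of $m$ modulo $2^s$. □

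## 3. Main results

**Theorem 3.1.** *Assume* (A1)–(A3).

(i) *If $\sum c_n=\infty$, there is a schedule within budget, depending only on $\{\alpha_n\}$ and $\{b_n\}$, such that the sequence (1.2) converges strongly to $\omega$ for every admissible problem.*

(ii) *If $\sum c_n<\infty$, then for every schedule within budget there is an admissible problem for which the sequence (1.2) does not converge in norm. One can take $C=H=L^2(\mathbb R)$, $f_n=0$, and each $S_i$ equal to the identity or to the projection onto a closed half-space.*

**Theorem 3.2.** *Assume* (A1) *and* (A3). *Every schedule within budget satisfies*

$$h_n\ge\exp\Big(-\frac{8K^2}{1-\alpha_1}\sum_{m=1}^nc_m\Big)\quad\text{for all }n, \tag{3.1}$$

*and there is a schedule within budget that satisfies*

$$h_n\le\exp\Big(-\frac1{880K^7}\sum_{m=8}^n\tilde c_m\Big)\quad\text{for all }n. \tag{3.2}$$

*In particular, if $n\alpha_n=O(W_n^2)$, the best attainable order of $\log(1/h_n)$ is $\sum_{m\le n}c_m$.*

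We prove five lemmas first. Lemmas 3.3 and 3.4 connect the iteration with $\{h_n\}$, and Lemmas 3.5–3.7 optimize over schedules. The proof of Lemma 3.3 adapts the subsequence argument used in [8, 10, 14].

**Lemma 3.3.** *If a schedule has $h_n\to0$, then $x_n\to\omega$ for every admissible problem.*

*Proof.* Put $u=f_1(\omega)$ and $s_n=\|x_n-\omega\|^2$. By Lemma 2.1, $\|y_{i,n}-\omega\|^2\le s_{\tau_i(n)}$. Induction then gives

$$\|x_n-\omega\|\le\max\Big\{\|x_1-\omega\|,\frac{\|u-\omega\|}{1-\theta}\Big\}.$$

Subtract $\omega$ from (1.2) and take the inner product with $2(x_{n+1}-\omega)$. This yields

$$2s_{n+1}=\sum_{i=1}^n\beta_i\big(\|y_{i,n}-\omega\|^2+s_{n+1}-\|y_{i,n}-x_{n+1}\|^2\big)+2\alpha_n\langle f_n(x_n)-\omega,x_{n+1}-\omega\rangle.$$

Since $2\langle f_n(x_n)-u,x_{n+1}-\omega\rangle\le\theta^2s_n+s_{n+1}$, we obtain

$$s_{n+1}\le\sum_{i=1}^n\beta_is_{\tau_i(n)}+\alpha_n(\theta^2s_n+\delta_n), \tag{3.3}$$

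where

$$\delta_n=2\langle u-\omega,x_{n+1}-\omega\rangle-\frac{\eta_n}{\alpha_n},\qquad
\eta_n=\sum_{i=1}^n\beta_i\big(s_{\tau_i(n)}-\|y_{i,n}-\omega\|^2+\|y_{i,n}-x_{n+1}\|^2\big).$$

Each summand of $\eta_n$ is nonnegative.

We claim that $\limsup\delta_n\le0$. Otherwise there are $\varepsilon>0$ and a subsequence with $\delta_{n_k}\ge\varepsilon$ and $x_{n_k+1}\rightharpoonup z$. Then $\eta_{n_k}=O(\alpha_{n_k})\to0$ and $2\langle u-\omega,z-\omega\rangle\ge\varepsilon$. Fix $i$ and put $m_k=\tau_i(n_k)$, so that $m_k\to\infty$. For large $k$, Lemma 2.1 gives

$$\frac{\eta_{n_k}}{\beta_i}\ge\lambda_{m_k}(1-\lambda_{m_k})\|S_ix_{m_k}-x_{m_k}\|^2+\|S_i^{\lambda_{m_k}}x_{m_k}-x_{n_k+1}\|^2.$$

Hence $S_ix_{m_k}-x_{m_k}\to0$ and $x_{m_k}\rightharpoonup z$, so $z\in Fix(S_i)$. Thus $z\in\Omega$. Since $\omega=P_\Omega u$, we get $\langle u-\omega,z-\omega\rangle\le0$, a contradiction.

Let $\bar s=\limsup s_n$, $\varepsilon>0$ and $a=\theta^2\bar s+\varepsilon$. By (3.3) there is $N$ such that

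$$s_{n+1}-a\le\sum_{i=1}^n\beta_i(s_{\tau_i(n)}-a),\qquad n\ge N.$$

Choose $M\ge0$ with $s_n-a\le Mh_n$ for $n\le N$. By (2.2) and induction, this holds for all $n$. Therefore $\bar s\le\theta^2\bar s+\varepsilon$ for every $\varepsilon>0$, and $\bar s=0$. □

**Lemma 3.4.** *If a schedule has $h_n\not\to0$, then (1.2) fails to converge in norm for some problem of the kind described in Theorem 3.1(ii).*

*Proof.* In $L^2(\mathbb R)$ let $v_t(s)=(4/\pi)^{1/4}e^{-2(s-t)^2}$. Then $\langle v_t,v_{t'}\rangle=e^{-(t-t')^2}$, and $v_t\rightharpoonup0$ as $t\to\infty$. For $k\ge0$ put

$$t_k=\sum_{j=1}^k\frac1j,\qquad \rho_k=\exp\Big(-\sum_{j=1}^k\frac1{j^2}\Big),\qquad z_k=\rho_kv_{t_k}.$$

Thus $z_k\rightharpoonup0$ and $\|z_k\|>e^{-2}$. For $k\ge1$ let $a_k=z_{k-1}-z_k$ and $Q_k=\{x:\langle a_k,x\rangle\le0\}$. If $m\ge k$ and $d=t_m-t_k$, then

$$\langle a_k,z_m\rangle=\rho_{k-1}\rho_m\big(e^{-(d+1/k)^2}-e^{-d^2-1/k^2}\big)\le0,$$

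with equality for $m=k$. Consequently

$$z_m\in Q_k\quad(m\ge k),\qquad P_{Q_k}(hz_k+qa_k)=hz_k\quad(h,q\ge0). \tag{3.4}$$

Fix $\delta>0$ with $h_n\ge\delta$ for infinitely many $n$, and let $\varepsilon=\delta e^{-2}/3$. We shall choose indices $i_1<i_2<\cdots$. By the *$k$-th family* we mean the one with $S_{i_j}=P_{Q_j}$ for $j\le k$ and $S_i=I$ otherwise. Let $\{x_n^{(k)}\}$ be the sequence (1.2) for this family, with $f_n=0$ and initial point $z_0$. We arrange inductively that

$$\limsup_{n\to\infty}\|x_n^{(k)}-h_nz_k\|<\varepsilon. \tag{3.5}$$

For $k=0$ this holds because $x_n^{(0)}=h_nz_0$.

Suppose that (3.5) holds for $k-1$. Take $\varepsilon'<\varepsilon$ and $N$ such that $\|x_n^{(k-1)}-h_nz_{k-1}\|\le\varepsilon'$ for $n\ge N$. By (2.1) we can choose $i_k\ge N$, larger than the earlier indices, so that $h_{i_k}\ge\delta$ and $\tau_i(n)\ge N$ whenever $n\ge i_k$ and $i\le n$. Define

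$$q_1=1,\qquad q_{n+1}=\sum_{i=1}^n\beta_i\kappa_{i,n}q_{\tau_i(n)},$$

where $\kappa_{i,n}=1-\lambda_{\tau_i(n)}$ if $i=i_k$ and $S_{i_k}$ has been evaluated by step $n$, and $\kappa_{i,n}=1$ otherwise. Then $0\le q_n\le h_n$, and $q_n=h_n$ for $n\le i_k$. By (2.1),

$$\limsup q_n\le\big(1-\beta_{i_k}\liminf\lambda_n\big)\limsup q_n,$$

so $q_n\to0$. Put

$$\xi_n=h_nz_k+q_na_k=q_nz_{k-1}+(h_n-q_n)z_k.$$

By (3.4), $\xi_n\in Q_j$ for $j<k$, and $P_{Q_k}\xi_n=h_nz_k$. Hence $\{\xi_n\}$ satisfies (1.2) for the $k$-th family with $f_n=0$.

For $N\le n\le i_k$ we have $x_n^{(k)}=x_n^{(k-1)}$ and $\xi_n=h_nz_{k-1}$, so $\|x_n^{(k)}-\xi_n\|\le\varepsilon'$. All the mappings are nonexpansive, and therefore

$$\|x_{n+1}^{(k)}-\xi_{n+1}\|\le\sum_{i=1}^n\beta_i\|x^{(k)}_{\tau_i(n)}-\xi_{\tau_i(n)}\|.$$

By the choice of $i_k$, the bound $\varepsilon'$ persists for all $n\ge N$. Since $q_n\to0$, (3.5) holds for $k$.

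Finally, let $S_{i_k}=P_{Q_k}$ for all $k$, let $S_i=I$ otherwise, and take $f_n=0$ and $x_1=z_0$. This problem is admissible, with $0\in\Omega$. Its iterates satisfy $x_{i_k}=x_{i_k}^{(k-1)}$, so $\|x_{i_k}-h_{i_k}z_{k-1}\|<\varepsilon$. Suppose that $x_n\to x$. Since $h_{i_k}z_{k-1}\rightharpoonup0$, we get $\|x\|\le\varepsilon$. But then

$$3\varepsilon=\delta e^{-2}\le\limsup_k\|h_{i_k}z_{k-1}\|\le\|x\|+\varepsilon\le2\varepsilon,$$

which is impossible. □

**Lemma 3.5.** *Every schedule within budget satisfies (3.1).*

*Proof.* Fix $n$, and consider the following Markov chain, which starts at $n$ and stops at $1$. At the state $t+1$ it draws an index $i\le t$ with probability $\beta_i/(1-\alpha_t)$ and moves to $\tau_i(t)$. Its paths are strictly decreasing. Let $\nu(t)$ be the probability that it visits $t+1$, so that $\nu(t)=0$ for $t\ge n$.

By (2.2), $h_n$ is the expectation of the product of the factors $1-\alpha_t$ over the visited states $t+1\ge2$. Jensen's inequality gives

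$$\log\frac1{h_n}\le\sum_{t\ge1}\nu(t)\log\frac1{1-\alpha_t}\le\frac1{1-\alpha_1}\sum_{t\ge1}\alpha_t\nu(t). \tag{3.6}$$

Let $N$ be a power of two, and put

$$J=\{N,\dots,2N-1\},\qquad M=\sum_{t\in J}\nu(t),\qquad r_i=|\{t\in J:i\in B_t\}|.$$

Fix $t\in J$. A path makes at most one move from a state greater than $t$ to a state at most $t$. So the events "the chain visits $s+1$ and draws $i$ there", taken over $s\ge t$ and $i\le N$ with $\tau_i(s)\le t$, are pairwise disjoint. Each has probability at least $\nu(s)\beta_i$. Hence

$$\sum_{i=1}^N\beta_i\sum_{\substack{s\in J,\ s\ge t\\ \tau_i(s)=\tau_i(t)}}\nu(s)\le1.$$

Multiply by $\nu(t)$ and sum over $t\in J$. The function $\tau_i$ splits $J$ into at most $r_i+1$ level sets $E$, and

$$\sum_E\ \sum_{\substack{t,s\in E\\ t\le s}}\nu(t)\nu(s)\ge\frac12\sum_E\Big(\sum_{t\in E}\nu(t)\Big)^2\ge\frac{M^2}{2(r_i+1)}.$$

It follows that

$$M\sum_{i=1}^N\frac{\beta_i}{r_i+1}\le2. \tag{3.7}$$

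The budget gives $\sum_{i\le N}(r_i+1)\le2Nb_{2N}$. By the Cauchy–Schwarz inequality,

$$W_N^2\le2Nb_{2N}\sum_{i=1}^N\frac{\beta_i}{r_i+1}.$$

Thus $M\le4Nb_{2N}/W_N^2$, and trivially $M\le N$. With Lemma 2.2 we get

$$\sum_{t\in J}\alpha_t\nu(t)\le\alpha_NM\le4KNc_N\le8K^2\sum_{N/2<m\le N}c_m.$$

Summing over the powers of two $N<n$ and using (3.6) proves (3.1). □

We now define the *square-root schedule*.

- If $n$ is even, write $n=2^a(2j-1)$ with $a\ge1$, and put $B_n=\{j\}$.
- If $n=2m+1$, let $N$ be the power of two with $N\le n<2N$. Divide $[0,1)$ into consecutive half-open intervals $A_1,\dots,A_{2N}$ of lengths
$$\ell_i=\frac{\sqrt{\beta_i}}{2W_{2N}}+\frac1{4N}.$$
Let $B_n$ consist of those $i\le n$ for which $A_i$ contains one of the points $(\varphi(m)+j)/b_N$, $j=0,\dots,b_N-1$.

The even steps select each index infinitely often, and $|B_n|\le b_n$ for all $n$. So this is a schedule within budget.

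**Lemma 3.6.** *For the square-root schedule and all $i\le n$, we have $\tau_i(n)>n/4$ and*

$$d_i(n):=n+1-\tau_i(n)\le7+\frac{48K^4}{b_{2n}}\min\Big\{\frac{W_{2n}}{\sqrt{\beta_i}},\,2n\Big\}. \tag{3.8}$$

*Proof.* If $n<2(2i-1)$, then $\tau_i(n)\ge i>n/4$. Otherwise some step $2^a(2i-1)$ with $a\ge1$ lies in $(n/2,n]$. This proves the first assertion.

Fix a power of two $N$ and an index $i\le2N$. Let $s\ge0$ be the least integer with $2^{1-s}\le b_N\ell_i$. Then $2^s\le\max\{1,4/(b_N\ell_i)\}$. The interval $b_NA_i$ contains a dyadic interval of length $2^{-s}$, and the latter lies in some $[j,j+1)$ with $0\le j<b_N$.

By Lemma 2.3, any $2^{s+1}$ consecutive steps in $[N,2N)$, all at least $i$, include one that evaluates $S_i$. A run of such steps with no evaluation of $S_i$ therefore has length at most

$$2+\frac8{b_N\ell_i}\le2+\frac{16}{b_N}\min\Big\{\frac{W_{2N}}{\sqrt{\beta_i}},\,2N\Big\}.$$

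The steps in $(\tau_i(n),n]$ all exceed $i$, and none evaluates $S_i$. Since $\tau_i(n)>n/4$, they meet at most three of the intervals $[N,2N)$, each with $n/8<N\le n$. For these $N$ we have $b_{2n}\le K^4b_N$ and $W_{2N}\le W_{2n}$. Adding the bounds gives (3.8). □

**Lemma 3.7.** *The square-root schedule satisfies (3.2).*

*Proof.* Since $\tilde c_{2n}\le\min\{1,b_{2n}/(2n)\}$, inequality (3.8) gives

$$\tilde c_{2n}d_i(n)\le55K^4. \tag{3.9}$$

Using the other term of the minimum in (3.8), we also get

$$\tilde c_{2n}\sum_{i=1}^n\beta_id_i(n)\le55K^4c_{2n}\max\Big\{1,\frac{W_{2n}^2}{b_{2n}}\Big\}=55K^4\alpha_{2n}\le55K^4\alpha_n. \tag{3.10}$$

Put $\gamma_m=\tilde c_{8m}/(110K^6)$ and $g_n=\exp(-\sum_{m<n}\gamma_m)$. Fix $n$. If $n/4<m\le n$, then $\tilde c_{8m}\le K^2\tilde c_{2n}$ by Lemma 2.2. Hence

$$\sigma_i:=\sum_{m=\tau_i(n)}^n\gamma_m\le\frac{\tilde c_{2n}d_i(n)}{110K^4}.$$

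By (3.9) and (3.10), $\sigma_i\le1/2$ and $\sum_{i\le n}\beta_i\sigma_i\le\alpha_n/2$. As $e^\sigma\le1+2\sigma$ on $[0,1]$,

$$\sum_{i=1}^n\beta_ig_{\tau_i(n)}=g_{n+1}\sum_{i=1}^n\beta_ie^{\sigma_i}\le g_{n+1}\big((1-\alpha_n)+\alpha_n\big)=g_{n+1}.$$

Since $h_1=g_1$, induction gives $h_n\le g_n$ for all $n$. Finally, Lemma 2.2 gives $\sum_{l=8m}^{8m+7}\tilde c_l\le8K\tilde c_{8m}$, and (3.2) follows. □

*Proof of Theorem 3.2.* The two estimates are Lemmas 3.5 and 3.7. If $n\alpha_n\le LW_n^2$ with $L\ge1$, then $c_n\le Lb_n/n$. So $c_n/L\le\tilde c_n\le c_n$, which gives the last assertion. □

*Proof of Theorem 3.1.* If $\sum c_n=\infty$, then $\sum\tilde c_n=\infty$ by Lemma 2.2. So $h_n\to0$ for the square-root schedule, and Lemma 3.3 gives (i). If $\sum c_n<\infty$, then (3.1) gives $\inf h_n>0$ for every schedule within budget, and Lemma 3.4 gives (ii). □

*Remark* 3.8. We always have $W_n^2\le n$. For $b_n=n$ the criterion is therefore $\sum\alpha_n=\infty$. Full blocks give $h_n=\prod_{m=1}^{n-1}(1-\alpha_m)$, so Lemma 3.3 recovers [14, Theorem 3.1].

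*Remark* 3.9. Suppose that $\sum c_n<\infty$. By (2.3) and (3.1), convergence to $\omega$ fails, for suitable $x_1$ and constant $f_n$, for every family with more than one common fixed point. Choosing the blocks adaptively or at random does not help, since the proof of Lemma 3.5 applies to whatever blocks with $|B_n|\le b_n$ are produced. This is a limitation of the iteration (1.2). We make no such claim for methods of a different form, such as that of [2].

**Corollary 3.10.** *Assume* (A1) *and* (A2). *The following are equivalent:*

(a) *some schedule with $\sup_n|B_n|<\infty$ makes (1.2) converge in norm for every admissible problem;*

(b) *some schedule with $|B_n|\le1$ makes (1.2) converge strongly to $\omega$ for every admissible problem;*

(c) $\sum\alpha_n/W_n^2=\infty$.

*They hold whenever*

$$\limsup_{n\to\infty}\frac{\log(n\alpha_n)}{\sqrt{\log n}}>0. \tag{3.11}$$

*Proof.* For a constant budget, $c_n$ is comparable to $\alpha_n/W_n^2$, because $W_n\ge W_1>0$. So Theorem 3.1 gives the equivalence.

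Suppose that (c) fails. By Cauchy condensation, the numbers $\varepsilon_k=\sqrt{2^k\alpha_{2^k}}/W_{2^k}$ are square summable. The Cauchy–Schwarz inequality gives

$$W_{2^{k+1}}-W_{2^k}\le\sqrt{2^k\alpha_{2^k}}=\varepsilon_kW_{2^k}.$$

Since $W_1<1$, we obtain $\log W_{2^k}\le\sum_{j<k}\varepsilon_j=o(\sqrt k)$. For $2^k\le n<2^{k+1}$ we have $n\alpha_n\le2\varepsilon_k^2W_{2^k}^2$. Hence (3.11) fails. □

## 4. Application to variational inequality problem

Let $g_i:H\to\mathbb R$ be convex functions that are bounded on bounded sets, and suppose that

$$\Omega=\{x\in H:g_i(x)\le0\text{ for all }i\}\ne\emptyset.$$

Let $F:H\to H$ be $\eta$-strongly monotone and $L$-Lipschitz continuous on $H$, with $\eta>0$. We seek $x^*\in\Omega$ such that

$$\langle Fx^*,x-x^*\rangle\ge0,\qquad\forall x\in\Omega. \tag{4.1}$$

Choose subgradients $G_i(x)\in\partial g_i(x)$, and define

$$S_ix=\begin{cases}x-\dfrac{g_i(x)}{\|G_i(x)\|^2}\,G_i(x),& g_i(x)>0,\\ x,& g_i(x)\le0.\end{cases}$$

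For $0<\mu<2\eta/L^2$ and $x_1\in H$, consider

$$x_{n+1}=\alpha_n(x_n-\mu Fx_n)+\sum_{i=1}^n(\alpha_{i-1}-\alpha_i)y_{i,n}, \tag{4.2}$$

with $y_{i,n}$ as in (1.2). Step $n$ inspects only the constraints in $B_n$.

**Theorem 4.1.** *Assume* (A1)–(A3). *There is a schedule within budget for which (4.2) converges strongly to the solution of (4.1), for all data as above, if and only if $\sum c_n=\infty$.*

*Proof.* If $g_i(x)>0$, then $S_ix$ is the projection of $x$ onto a half-space that contains $\{g_i\le0\}$ but not $x$. So $S_i$ is quasi-nonexpansive and $Fix(S_i)=\{g_i\le0\}$.

Let $u_k\rightharpoonup u$ and $u_k-S_iu_k\to0$. The subgradients of $g_i$ are bounded on bounded sets, so

$$\max\{g_i(u_k),0\}=\|G_i(u_k)\|\,\|u_k-S_iu_k\|\to0.$$

Weak lower semicontinuity gives $g_i(u)\le0$. Thus $I-S_i$ is demiclosed at $0$.

The mapping $f=I-\mu F$ is a contraction with constant $\sqrt{1-2\mu\eta+\mu^2L^2}$, and the fixed point of $P_\Omega\circ f$ is the unique solution of (4.1). Sufficiency now follows from Theorem 3.1(i).

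For necessity, note that the problem constructed in Lemma 3.4 has the present form. Take $F=I$, $\mu=1$, $g_{i_k}=\langle a_k,\cdot\rangle$, and $g_i=0$ for all other $i$. □

## 5. Examples

We apply the criterion to the three parameter sequences tested in [14, Example 5.1], and then to a family that crosses the threshold of Corollary 3.10. All the values below are obtained analytically.

**Example 5.1.** For $\alpha_n=1/(n+1)$ we have $W_n\sim\log n$, and for $\alpha_n=1/(2n+1)$ we have $W_n\sim(\log n)/\sqrt2$. Let $b_n=\lceil\log^p(n+1)\rceil$ with $0\le p\le2$. In both cases $c_n$ is of order $n^{-1}(\log n)^{p-2}$. So a schedule that always converges exists exactly when $p\ge1$.

**Example 5.2.** For $\alpha_n=1/(\sqrt n+1)$ we have $\beta_i\sim\frac12i^{-3/2}$ and $W_n^2\sim8\sqrt n$. Hence $\alpha_n/W_n^2\sim1/(8n)$, and one evaluation per step is enough.

The choice of schedule matters here. Suppose that the evaluations are shared equally, or in proportion to the weights, in the sense that $r_i=O(1+N\beta_i)$ uniformly in $N$ and $i\le N$. The number of indices with $N\beta_i\ge1$ is of order $N^{2/3}$, so (3.7) gives $\alpha_NM=O(N^{-1/6})$. This is summable over the powers of two. By (3.6) and Lemma 3.4, every such schedule fails on some problem.

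**Example 5.3.** Let $0<q<1$, and let $\{\alpha_n\}$ satisfy (A1) with $\alpha_n=n^{-1}\exp((\log n)^q)$ for large $n$. Then $\beta_n\sim\alpha_n/n$, and comparison with an integral gives

$$W_n\sim\frac2q(\log n)^{1-q}\exp\Big(\frac{(\log n)^q}2\Big),\qquad\frac{\alpha_n}{W_n^2}\sim\frac{q^2}{4n(\log n)^{2-2q}}.$$

One evaluation per step is therefore enough exactly when $q\ge1/2$. In particular, $\sqrt{\log n}$ in (3.11) cannot be replaced by a smaller power of $\log n$.

All these sequences satisfy $n\alpha_n=O(W_n^2)$, so Theorem 3.2 gives the orders in Table 1.

**Table 1.** Budgets and optimal decay of $h_n$.

| $\alpha_n$ | $b_n$ | Some schedule always converges | Best order of $\log(1/h_n)$ |
|---|---|---|---|
| $\frac1{n+1}$ or $\frac1{2n+1}$ | $\lceil\log^p(n+1)\rceil$, $0\le p<1$ | no | bounded |
| $\frac1{n+1}$ or $\frac1{2n+1}$ | $\lceil\log(n+1)\rceil$ | yes | $\log\log n$ |
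| $\frac1{n+1}$ or $\frac1{2n+1}$ | $\lceil\log^p(n+1)\rceil$, $1<p\le2$ | yes | $(\log n)^{p-1}$ |
| $\frac1{\sqrt n+1}$ | $1$ | yes | $\log n$ |
| $n^{-1}e^{(\log n)^q}$, $0<q<\frac12$ | any constant | no | bounded |
| $n^{-1}e^{\sqrt{\log n}}$ | $1$ | yes | $\log\log n$ |
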